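\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Merge}{Merge}

\title{Quadratic root-difference minimization over an elliptic annulus:\\
a corrected approximation theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Xia apply the Frank-Wolfe method to the minimization of $x^TAx-\sqrt{x^TBx}$ over an elliptic annulus. Their main theorem asserts that the solution of the $k$-th linearized subproblem is optimal up to an explicit error $\delta_k=O(1/\sqrt k)$. This statement is false: in a three-dimensional example, the error equals $1$ for every $k$ under both of their stepsize rules. We prove a corrected statement in which only the output changes. If successive subproblem solutions are merged by a plane rotation, the error is at most the same $\delta_k$, and it is also $O(1/k)$. The proof consists of this rotation, a completed square and one recurrence. It needs no convexity theorem for joint numerical ranges, no assumption on eigenvalues and no restriction on the dimension. We also prove the Annulus Brickman theorem directly, and give a condition under which the original output converges.
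\end{abstract}

\section{Introduction}
The subject of this paper is the nonconvex problem
\begin{eqnarray*}
{\rm(QR)}&\min\limits_{x\in\R^n}&q(x)=x^TAx-\sqrt{x^TBx}\\
&{\rm s.t.}&x\in\W:=\{x\in\R^n:\ \alpha\le x^TCx\le\beta\},
\end{eqnarray*}
with real symmetric $n\times n$ matrices $A,B,C$. Its optimal value is denoted by $v$. One standing assumption is made.

\begin{ass}\label{ass}
$B\succ0$, $C\succ0$ and $0<\alpha<\beta<\infty$.
\end{ass}

Yang and Xia \cite{YX} assume in addition that the matrices $A-\omega B$ have simple eigenvalues, and their argument requires $n\ge3$. Their paper describes the origin of (QR) and its links with trust region and generalized eigenvalue problems.

Their method works in the plane. Put $z(x)=(x^TAx,x^TBx)$ and $f(s,t)=s-\sqrt t$, so that $q(x)=f(z(x))$. From $z_1=(s_1,t_1)=z(x_0)$ with $x_0\in\W$, the iterative minimum generalized eigenpair (IMGE) algorithm performs the Frank-Wolfe \cite{FW} steps
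\begin{align}
&\hat x_k\in\arg\min_{x\in\W}x^TM_kx,\qquad M_k=A-\frac{1}{2\sqrt{t_k}}B,\label{sub}\\
&z_{k+1}=(s_{k+1},t_{k+1})=(1-\gamma_k)z_k+\gamma_k\hat z_k,\qquad
\hat z_k=(\hat s_k,\hat t_k)=z(\hat x_k).\label{step}
\end{align}
Either $\gamma_k=2/(k+2)$ for all $k$ (\emph{diminishing stepsize}), or each $\gamma_k$ minimizes $f(z_{k+1})$ over $[0,1]$ (\emph{exact line search}). Let $s_{\min},s_{\max}$ and $t_{\min},t_{\max}$ be the extreme values of $x^TAx$ and $x^TBx$ on $\W$, and set
\[
\Delta=t_{\max}-t_{\min},\qquad
D=\sqrt{(s_{\max}-s_{\min})^2+\Delta^2},\qquad
L=\frac{1}{4t_{\min}^{3/2}}.
\]
The main theorem of Yang and Xia \cite[Theorem 9]{YX} claims that
\begin{equation}\label{claim}
q(\hat x_k)-v\ \le\ \delta_k:=\frac{t_{\max}}{t_{\min}}\sqrt{\frac{LD^2\sqrt{t_{\max}}}{k+2}}.
\end{equation}
The argument first deduces the convexity of $z(\W)$, called the Annulus Brickman theorem, from the Calabi-Polyak theorem \cite{Calabi,Polyak}. It then invokes the Frank-Wolfe convergence theorem, estimates the distance of $t_k$ from its limit, and compares two linearized problems. Finally it passes from the linearized objective back to $f$. This last step contains a sign error. We know of no other proof or correction of \eqref{claim}.

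This paper contributes the following.

1. We show that \emph{\eqref{claim} is false, so the theorem cannot be proved as stated}. Under all the assumptions of \cite{YX}, $q(\hat x_k)$ can stay a fixed distance above $v$ (Proposition \ref{counter}). The bound can fail even for the best feasible multiple of $\hat x_k$ (Appendix A).

2. We give a short proof of a corrected theorem (Theorem \ref{main}). The iteration \eqref{sub}--\eqref{step}, the arbitrary starting point, both stepsize rules and the constant $\delta_k$ are kept. The output is a linear combination of $\hat x_k$ and the previous output, given in closed form, so there is still no quadratic system to solve. The rate improves to $O(1/k)$. Of the chain of results listed above, only the Frank-Wolfe recurrence is needed, and we derive it in full, following the standard argument \cite{Jaggi}. The rotation that replaces the rest is the two-vector case of the decomposition of Sturm and Zhang \cite{SZ}; see also \cite{YZ}. Hazan and Koren \cite{HK} already combined that decomposition with an eigenvector oracle for the trust region problem. Related work includes Lu's subspace method for convex minimization over a numerical range \cite{Lu} and a recent rank-one reduction for three quadratic forms \cite{TH}.

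3. We add two results that the corrected theorem does not use. One is a direct proof of the Annulus Brickman theorem (Theorem \ref{brickman}). The other is an $O(1/k)$ bound for the original output $\hat x_k$ when a certain eigenvalue is simple and nonzero (Theorem \ref{nondeg}).

For a symmetric matrix $P$ we abbreviate $x^TPx$ to $P[x]$, and $\lambda_{\min}(P,C)$ is the least eigenvalue of the pencil $(P,C)$. The coordinate vectors are $e_1,\dots,e_n$. Since $P[x]\ge\lambda_{\min}(P,C)\,C[x]$, with equality exactly on the corresponding eigenspace, the solutions of \eqref{sub} are eigenvectors for $\lambda_{\min}(M_k,C)$. They satisfy $C[x]=\alpha$ if this eigenvalue is positive and $C[x]=\beta$ if it is negative.

Section 2 treats the rotation and the Annulus Brickman theorem. Section 3 estimates the error of $\hat x_k$ and gives the counterexample. Section 4 proves the corrected theorem from Lemmas \ref{merge} and \ref{tangent} alone. Section 5 returns to the original output, and Section 6 concludes.

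\section{Hidden convexity of (QR) by a plane rotation}
In this section, $A$ and $B$ may be arbitrary symmetric matrices. Since $f$ increases with $s$, we never need to realize a convex combination of two points of $z(\W)$ exactly. It is enough to match its second coordinate without exceeding its first, and this can be done in the span of two vectors.

\begin{lemma}[Merging two feasible points]\label{merge}
Let $u,u'\in\W$, $\gamma\in[0,1]$ and $(s,t)=(1-\gamma)z(u)+\gamma z(u')$. Then some $y\in\W\cap{\rm span}\{u,u'\}$ satisfies $A[y]\le s$ and $B[y]=t$.
\end{lemma}

\begin{proof}
Put $c=(1-\gamma)C[u]+\gamma C[u']\in[\alpha,\beta]$, and let
\[
G=B-\frac tc\,C,\qquad H=A-\frac sc\,C,\qquad
a_0=\sqrt{1-\gamma}\,u,\qquad b_0=\sqrt\gamma\,u'.
\]
The rotated vectors $a=a_0\cos\theta+b_0\sin\theta$ and $b=b_0\cos\theta-a_0\sin\theta$ satisfy $aa^T+bb^T=a_0a_0^T+b_0b_0^T$. Hence, for every $\theta$,
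\begin{equation}\label{sums}
G[a]+G[b]=0,\qquad H[a]+H[b]=0,\qquad C[a]+C[b]=c.
\end{equation}
Choose $\theta$ so that
\begin{equation}\label{angle}
G[a]=G[a_0]\cos2\theta+(a_0^TGb_0)\sin2\theta=0.
\end{equation}
Then $G[b]=0$ as well. By \eqref{sums}, some nonzero $x\in\{a,b\}$ has $H[x]\le0$. (If one of the two vectors is zero, the other is nonzero and $H$ vanishes on it.) The vector $y=\sqrt{c/C[x]}\,x$ satisfies $C[y]=c$, $B[y]=t+G[y]=t$ and $A[y]=s+H[y]\le s$.
\end{proof}

We write $\Merge(u,u',\gamma)$ for this vector $y$; ties may be broken arbitrarily. Given the products of $A,B,C$ with $u$ and $u'$, it is computed in $O(n)$ operations.

A third dimension turns the inequality of Lemma \ref{merge} into an equality. The reason is the connectedness of a real conic, which is the classical idea behind elementary proofs of Brickman's theorem \cite{Brickman}; see \cite{ML} and the account in \cite[Section 2.2]{DF}. Damm and Fa{\ss}bender \cite{DF} also use the rotation above. The explicit path below takes the place of their case analysis.

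\begin{theorem}[Annulus Brickman theorem, {\cite[Theorem 3]{YX}}]\label{brickman}
If $n\ge3$, then $z(\W)$ is compact and convex.
\end{theorem}

\begin{proof}
The set is a continuous image of the compact set $\W$. For convexity, keep the notation of the preceding proof. It suffices to find $x\ne0$ with $G[x]=H[x]=0$, since the same scaling then gives $z(y)=(s,t)$. If $H[a]=0$, the vector chosen there will do. Otherwise $H[a]$ and $H[b]$ have opposite signs, so $a$ and $b$ are linearly independent. By the intermediate value theorem, we only need a path from $2a$ to $2b$ or to $-2b$ in $\{x\ne0:G[x]=0\}$.

If $a^TGb=0$, take the segment. If not, use $n\ge3$ to choose $w\ne0$ orthogonal to $Ga$ and $Gb$. Then $w\notin{\rm span}\{a,b\}$, because $G$ is nondegenerate on that plane. Replacing $b$ by $-b$ if necessary, we have $m:=-G[w]/(2a^TGb)\ge0$. For $0\le\varphi\le\pi$ put
\[
x(\varphi)=(R+\cos\varphi)\,a+(R-\cos\varphi)\,b+(\sin\varphi)\,w,\qquad
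R=\sqrt{\cos^2\varphi+m\sin^2\varphi}.
\]
This path runs from $2a$ to $2b$ and avoids $0$, and $G[x(\varphi)]=(2m\,a^TGb+G[w])\sin^2\varphi=0$.
\end{proof}

\section{Error of the Frank-Wolfe subproblem solutions}
This section gives a valid error bound for $\hat x_k$ and then disproves \eqref{claim}. For $r>0$, the affine function tangent to $f$ along the line $t=r$ is
\[
\ell_r(s,t)=s-\frac{t+r}{2\sqrt r}.
\]

\begin{lemma}\label{tangent}
For $s\in\R$ and $r,t\in[t_{\min},t_{\max}]$,
\begin{equation}\label{square}
0\le f(s,t)-\ell_r(s,t)=\frac{(\sqrt t-\sqrt r)^2}{2\sqrt r}\le\frac L2(t-r)^2.
\end{equation}
Moreover, for every $k\ge1$ we have $\ell_{t_k}(\hat z_k)\le v$ and
\begin{equation}\label{hat}
q(\hat x_k)-v\le\frac{\bigl(\sqrt{\hat t_k}-\sqrt{t_k}\bigr)^2}{2\sqrt{t_k}}
\le E:=\frac{(\sqrt{t_{\max}}-\sqrt{t_{\min}})^2}{2\sqrt{t_{\min}}}\le\frac{L\Delta^2}{2}.
\end{equation}
\end{lemma}

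\begin{proof}
Expanding the square gives the identity in \eqref{square}. The upper bound holds because $2\sqrt r(\sqrt t+\sqrt r)^2\ge8t_{\min}^{3/2}$. By \eqref{sub}, $\hat x_k$ minimizes $\ell_{t_k}(z(x))=M_k[x]-\sqrt{t_k}/2$ on $\W$. This function is at most $q(x)$, so $\ell_{t_k}(\hat z_k)\le v$. Now \eqref{hat} follows from \eqref{square}.
\end{proof}

The proof of \cite[Theorem 8]{YX}, from which \eqref{claim} is deduced, uses the identity in \eqref{square} with a minus sign before the square and then discards that term. With the correct sign the term cannot be discarded, and it need not tend to zero.

\begin{prop}[Failure of \eqref{claim}]\label{counter}
Let $A=\diag(1,2,3)$, $B=16I$, $C=I$, $\alpha=1$, $\beta=9$ and $x_0=(2,\frac13,0)^T$. Then $A-\omega B$ has simple eigenvalues for every $\omega$. Under either stepsize rule, and for every choice of minimizers in \eqref{sub},
\[
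q(\hat x_k)-v=1\qquad\text{for all }k\ge1.
\]
\end{prop}

\begin{proof}
The eigenvalues of $A-\omega B$ are $j-16\omega$, $j=1,2,3$. We have $q(x)\ge\|x\|^2-4\|x\|\ge-4=q(2e_1)$, so $v=-4$. If $t_k\ne64$, the least eigenvalue $1-8/\sqrt{t_k}$ of $M_k$ is nonzero. In that case
\[
\hat x_k\in\{\pm e_1,\pm3e_1\},\qquad \hat z_k\in\{(1,16),(9,144)\},\qquad q(\hat x_k)=-3.
\]
It remains to show by induction that $t_k\ne64$, starting from $z_1=(38/9,592/9)$.

For the diminishing stepsize, \eqref{step} gives
\begin{equation}\label{average}
\frac{k(k+1)}2\,t_k=t_1+\sum_{j<k}(j+1)\hat t_j.
\end{equation}
The earlier $\hat t_j$ are integers and $t_1$ is not, so $t_k$ is not an integer.

For exact line search, put $g(s,t)=s-t/16$. Suppose that $t_k\ne64$, $g(z_k)>0$ and $f(z_k)<-3$, as is the case for $k=1$. Then $f(z_{k+1})\le f(z_k)<-3=f(\hat z_k)$, so $\gamma_k<1$. Since $g(\hat z_k)=0$, we get $g(z_{k+1})=(1-\gamma_k)g(z_k)>0$. If $t_{k+1}$ were $64$, then $\nabla f(z_{k+1})=(1,-1/16)$, and the line search objective would have derivative $g(\hat z_k-z_k)=-g(z_k)<0$ at $\gamma_k$. This is impossible at a minimizer $\gamma_k<1$.
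\end{proof}

In this example the optimum lies strictly inside the annulus, while every $\hat x_k$ lies on its boundary.

\section{A corrected IMGE algorithm for globally solving (QR)}
We now attach a feasible vector $y_k$ to the iteration and prove the main result. The vectors $y_k$ have no influence on $z_k$, $\hat x_k$ or $\gamma_k$, and no further eigenvalue problem is solved.

\begin{algorithm}[H]
\caption{IMGE with merged output}\label{alg}
\begin{algorithmic}[1]
\State Take $x_0\in\W$ and set $z_1=z(x_0)$.
\For{$k=1,2,\dots$}
\State Compute $\hat x_k$, $\gamma_k$ and $z_{k+1}$ by \eqref{sub}--\eqref{step}.
\State If $k=1$, set $y_0=x_0$ (exact line search) or $y_0=\hat x_1$ (diminishing stepsize).
\State Output $y_k=\Merge(y_{k-1},\hat x_k,\gamma_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Corrected approximation theorem]\label{main}
Let $n\ge1$ and let Assumption \ref{ass} hold. For every $x_0\in\W$, either stepsize rule and every $k\ge1$, we have $y_k\in\W$ and
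\[
0\le q(y_k)-v\le\min\left\{\frac{3L\Delta^2}{k+2},\ \delta_k\right\}.
\]
\end{theorem}

\begin{proof}
Define $p_0=z(y_0)$, $p_k=(1-\gamma_k)p_{k-1}+\gamma_k\hat z_k$ and $h_k=f(p_k)-v$. By Lemma \ref{merge} and induction, $y_k\in\W$, and $z(y_k)$ has the same second coordinate as $p_k$ and no larger first coordinate. Thus $0\le q(y_k)-v\le h_k$, and it suffices to bound $h_k$. Comparison with \eqref{step} gives
\begin{equation}\label{drift}
p_k-z_{k+1}=
\begin{cases}
0&\text{(exact line search)},\\[2pt]
\dfrac{2(\hat z_1-z_1)}{(k+1)(k+2)}&\text{(diminishing stepsize)}.
\end{cases}
\end{equation}
Under both rules $f(p_1)\le f(\hat z_1)$, so $h_1\le E\le L\Delta^2/2$ by \eqref{hat}.

Let $k\ge2$, $\gamma=2/(k+2)$ and $p=(\sigma,\tau)=(1-\gamma)p_{k-1}+\gamma\hat z_k$. With exact line search, $p$ lies on the segment searched at step $k$. With the diminishing stepsize, $p=p_k$. In both cases, by \eqref{drift},
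\[
f(p_k)\le f(p),\qquad
|\tau-t_k|\le\gamma\Delta+\frac{2\Delta}{(k+1)(k+2)}=\frac{2\Delta}{k+1}.
\]
Lemma \ref{tangent} gives $\ell_{t_k}(p_{k-1})\le f(p_{k-1})$ and $\ell_{t_k}(\hat z_k)\le v$. Since $\ell_{t_k}$ is affine, \eqref{square} yields
\[
h_k\le\ell_{t_k}(p)-v+\frac L2(\tau-t_k)^2\le\frac{k}{k+2}\,h_{k-1}+\frac{2L\Delta^2}{(k+1)^2}.
\]
Hence $(k+1)(k+2)h_k\le k(k+1)h_{k-1}+3L\Delta^2$. As $6h_1\le3L\Delta^2$, summation gives $(k+1)(k+2)h_k\le3kL\Delta^2$ for all $k\ge1$. This proves the first bound.

For the second, the convexity of $f$ and \eqref{hat} give $h_k\le(1-\gamma_k)h_{k-1}+\gamma_kE$, so $h_k\le E$ for all $k\ge1$. Put $\rho=\sqrt{t_{\max}/t_{\min}}\ge1$. The binomial theorem gives $\rho^5\ge10(\rho-1)^2$, so $3E=\frac32(\rho-1)^2\sqrt{t_{\min}}\le\rho^5\sqrt{t_{\min}}$. Multiplying the two bounds on $h_k$, we obtain
\[
h_k^2\le\frac{3EL\Delta^2}{k+2}\le\frac{\rho^5\sqrt{t_{\min}}\,LD^2}{k+2}=\delta_k^2.\qedhere
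\]
\end{proof}

\begin{cor}\label{unit}
With exact line search, both bounds of Theorem \ref{main} hold for $\hat x_k$ itself whenever $\gamma_k=1$.
\end{cor}

\begin{proof}
In this case $p_k=\hat z_k$, so $q(\hat x_k)-v=h_k$.
\end{proof}

The experiments in \cite[Section 6]{YX} report exact stepsizes that reach $1$ after a few iterations. Corollary \ref{unit} shows that the failure of \eqref{claim} cannot be seen at such steps.

\section{Convergence of the iterates and of the original output}
This section recovers the rate of iterate convergence stated in \cite[Theorems 6 and 7]{YX}. It also gives a condition under which merging can be omitted.

\begin{theorem}\label{nondeg}
Let $x^*$ solve {\rm(QR)}, and put $z^*=(s^*,t^*)=z(x^*)$ and $M_*=A-B/(2\sqrt{t^*})$. Under either stepsize rule, $\|z_k-z^*\|=O(1/\sqrt k)$. If $\lambda_{\min}(M_*,C)$ is simple and nonzero, then also $q(\hat x_k)-v=O(1/k)$. The implied constants depend on the instance.
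\end{theorem}

\begin{proof}
For $x\in\W$ and $\gamma\in[0,1]$, Lemma \ref{merge} gives $f((1-\gamma)z^*+\gamma z(x))\ge v=f(z^*)$. Differentiating at $\gamma=0$ yields $\ell_{t^*}(z(x))\ge v=\ell_{t^*}(z^*)$. Therefore $x^*$ minimizes $M_*[x]$ on $\W$. Also $\ell_{t^*}(p_k)\ge v$, since $p_k=(\sigma_k,\tau_k)$ is a convex combination of points of $z(\W)$. By \eqref{square} and the proof of Theorem \ref{main},
\[
\frac{(\sqrt{\tau_k}-\sqrt{t^*})^2}{2\sqrt{t^*}}\le h_k=O(1/k),\qquad
\sigma_k-s^*=h_k+\sqrt{\tau_k}-\sqrt{t^*}.
\]
Together with \eqref{drift}, this proves the first assertion.

Suppose that $\lambda_{\min}(M_*,C)$ is simple and nonzero. For $t$ near $t^*$, the least eigenvalue of $(A-B/(2\sqrt t),C)$ is then simple and has the same sign. By the implicit function theorem, it has an eigenvector $u(t)$ that is smooth in $t$ and satisfies $C[u(t)]=1$. The subproblem at $t$ has exactly the solutions $\pm\sqrt c\,u(t)$, where $c\in\{\alpha,\beta\}$ is fixed by that sign. The smooth function $\psi(t)=cB[u(t)]-t$ vanishes at $t^*$, because $x^*$ solves the subproblem there. Hence $\hat t_k-t_k=\psi(t_k)=O(1/\sqrt k)$ for large $k$, and \eqref{hat} gives the second assertion.
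\end{proof}

\section{Conclusion}
The subproblem solutions of the IMGE algorithm need not approach the optimal value of (QR). They do so when $\lambda_{\min}(M_*,C)$ is simple and nonzero, although even then the bound $\delta_k$ can fail. One plane rotation per iteration restores that bound for every instance and gives the rate $O(1/k)$. The proof is short because it only asks for a feasible point at least as good as a given convex combination, so the convexity of $z(\W)$ plays no role in it.

\section*{Appendix A. Rescaling $\hat x_k$ does not restore the bound}
In Proposition \ref{counter}, a multiple of $\hat x_k$ is optimal. We show here that in general no feasible multiple need satisfy \eqref{claim}, even under the assumptions of \cite{YX} together with the eigenvalue condition of Theorem \ref{nondeg}. Use the diminishing stepsize with
\[
A=\begin{pmatrix}0&\varepsilon&0\\ \varepsilon&2&\varepsilon\\ 0&\varepsilon&3\end{pmatrix},\quad
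B=\diag(1,9,9),\quad C=I,\quad \alpha=\tfrac12,\quad\beta=1,\quad x_0=\tfrac34e_1.
\]

First let $\varepsilon=0$. Then $M_k=\diag(-\omega,2-9\omega,3-9\omega)$ with $\omega=1/(2\sqrt{t_k})$. If $t_k\ne4$, its least eigenvalue is simple and negative, so $\hat x_k\in\{\pm e_1,\pm e_2\}$ and $\hat t_k\in\{1,9\}$. Since $t_1=9/16$, induction with \eqref{average} shows that $t_k$ is never an integer, so this description holds for every $k$. For $|r|\le1$ we have $q(re_1)\ge-1$ and $q(re_2)=2r^2-3|r|\ge-9/8$. On the other hand,
\[
v\le q\bigl(\sqrt{5/8}\,e_1+\sqrt{3/8}\,e_2\bigr)=-5/4.
\]
Every feasible multiple of every $\hat x_k$ therefore has error at least $1/8$.

Now fix $k$ with $\delta_k<1/8$. The least eigenvalues met in the first $k$ steps are simple and negative, so $\hat x_k$, up to sign, is continuous in $\varepsilon$ at $0$. So are $v$ and $\delta_k$. Hence, for small $\varepsilon\ne0$, every feasible multiple of $\hat x_k$ still has error greater than $\delta_k$. For such $\varepsilon$, each matrix $A-\omega B$ is symmetric tridiagonal with nonzero subdiagonal entries, so all its eigenvalues are simple. When $\omega>0$ its first diagonal entry is negative, and hence so is its least eigenvalue. Thus all the stated assumptions hold.

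\end{document}
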